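# Test-time collective prediction with bounded communication is equivalent to online learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parties hold data from unrelated distributions, train separately, and want to predict a shared test point without handing over their data or models. We determine when this is possible. Call a binary hypothesis class on a countable domain *collectively predictable* if, for every number of agents and every accuracy, finitely many samples and finitely many bits per test point suffice to match the best hypothesis on the uniform mixture of the agents' distributions, whatever those distributions are. We prove that a class is collectively predictable if and only if its Littlestone dimension is finite.

For such classes, a single round of opinion pooling suffices. Apart from a shared random seed, training is entirely local. For excess error $\varepsilon$, each of $K$ agents sends $O(R+\log(K/\varepsilon))$ bits, where $R$ is the dual Littlestone dimension. Our sample bound is doubly exponential in $R$ and exponential in $1/\varepsilon$, up to logarithmic factors in the exponent. For every other class, no bounded amount of interaction suffices for a fixed, large number of agents, even under pure covariate shift.

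## 1 Introduction

When data cannot be pooled, the usual remedy is to train one shared model by exchanging examples, gradients or parameters. Mendler-Dünner, Guo, Bates and Jordan (2021) proposed an alternative in which agents train alone and confer only when a test point arrives. Their mechanism returns a weighted average of the agents' predictions, with weights that favor whoever is accurate near that point.

This raises a basic question: for which learning problems can a short exchange about the test point replace joint training? The difficulty is that nobody knows whose expertise applies. An agent may be accurate on its own population and confidently wrong on another. If the agents knew their densities, they could compare them at the test point. But densities cannot be estimated from a bounded sample without assumptions.

### 1.1 Our work

We measure the exchange in bits, since one real number can encode a whole dataset. The domain is countable, the local distributions are arbitrary, and the test point comes from their uniform mixture.

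**Theorem 1.1 (Characterization).** *For a nonempty binary hypothesis class $\mathcal H$ on a countable domain, the following are equivalent.*

1. *$\mathcal H$ is collectively predictable (Definition 2.1), with any number of rounds.*
2. *$\mathcal H$ is collectively predictable by thresholding a weighted average of local predictions, using a shared seed and one simultaneous message per agent.*
3. *$\mathcal H$ has finite Littlestone dimension, that is, it is online learnable.*

The positive direction rests on a substitute for density. Each agent covers its data by sets of low combinatorial rank. At test time it reports the rank level and the mass of the piece containing the test point. Agents with the lowest level are trusted, in proportion to their masses.

These weights use no labels. Yet any test built from a few hypotheses sees them as the posterior probabilities of the test point's source (Theorem 3.2). They therefore also combine pre-trained models. Under covariate shift, if the models and the regression function each depend on boundedly many hypotheses, the pool matches an oracle that knows the source (Corollary 3.3).

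The negative direction applies to every class of infinite Littlestone dimension, including thresholds on a line (Theorem 4.1). Finally, some collectively predictable classes admit no shared model trained with bounded communication (Proposition 4.2). Conferring at test time is thus strictly more powerful.

### 1.2 Related work

Mendler-Dünner et al. (2021) show that their DeGroot mechanism converges to inverse-MSE weighting for fixed distributions with common support, under continuity assumptions. Their agents query one another's models at their own data points. Hu, Kayaalp and Sayed (2026) analyze test-time consensus over networks with finitely many rounds and finite precision. Both works study particular mechanisms. To our knowledge, the classes for which some mechanism succeeds had not been characterized.

Mansour, Mohri and Rostamizadeh (2008) combine source models with weights proportional to source densities. Cortes et al. (2021) replace the densities by a source classifier trained on unlabeled data from all sources. Our weights need neither. Their guarantee is of the multiaccuracy type introduced by Hébert-Johnson et al. (2018).

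Balcan et al. (2012) and Kane et al. (2019) study the communication needed to learn a shared model. When an example counts as one unit of communication, finite VC dimension suffices. Feldman and Xiao (2015) relate one-way communication to pure private learning, and we borrow their example of lines.

Finite Littlestone dimension also characterizes approximate private learning (Alon et al., 2019; Bun, Livni and Moran, 2020) and several forms of algorithmic stability (Malliaris and Moran, 2022). Those results concern samples from one distribution.

Several of our tools come from that literature. Decomposing a measure by ranks and types goes back to stability theory (Keisler, 1987; Malliaris and Shelah, 2014). Shared random thresholds come from replicable learning (Impagliazzo et al., 2022). The new step is to show that decompositions of *different* distributions, computed separately, fit together. Our lower bound combines a Ramsey argument in the style of Alon et al. with a finite form of the stability of Hilbert space (Krivine and Maurey, 1981).

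## 2 Preliminaries

Let $\mathcal X$ be countable and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. There are $K\ge2$ agents. Agent $k$ holds $n$ independent draws from a distribution $P_k$ on $\mathcal X\times[0,1]$, with empirical distribution $\hat P_k$. The datasets are independent. A fresh test example is generated by drawing a hidden source $\kappa$ uniformly from $[K]$ and then $(X,Y)\sim P_\kappa$.

Write $\mathrm{MSE}_k(f)=\mathbb E_{P_k}(f(X)-Y)^2$ and $\mathrm{MSE}=\frac1K\sum_k\mathrm{MSE}_k$. For binary labels, write $\mathrm{err}(f)=\Pr(f(X)\ne Y)$. Let $\mathcal G_s$ be the set of functions $G(h_1,\dots,h_s)$ with $h_i\in\mathcal H$ and $G:\{0,1\}^s\to[0,1]$. It includes all regression trees with $s$ splits from $\mathcal H$.

### 2.1 The communication model

In a *$c$-bit protocol*, all agents see $X$ and a public random seed. They write $c$ bits in total on a blackboard. The next speaker is determined by the public information, and each bit may also depend on the speaker's data. The output is a function of $X$, the seed and the transcript.

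**Definition 2.1.** $\mathcal H$ is *collectively predictable* if for every $K\ge2$ and $\varepsilon>0$ there are $n$, $c$ and a $c$-bit protocol whose expected classification error is at most $\inf_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon$, for all $P_1,\dots,P_K$ with binary labels.

### 2.2 Littlestone dimension and rank

The Littlestone dimension is the largest depth of a complete binary tree of points in which every root-to-leaf labeling is realized by a hypothesis. It is finite exactly when $\mathcal H$ is online learnable (Littlestone, 1988).

We say that $\mathcal H$ *contains $N$ thresholds* if there are $x_1,\dots,x_N$ and $h_1,\dots,h_N\in\mathcal H$ with $h_i(x_j)=1$ exactly when $i\le j$. By a theorem of Shelah, the Littlestone dimension is infinite if and only if $\mathcal H$ contains $N$ thresholds for every $N$ (see Alon et al., 2019, Theorem 3).

Define the *rank* of a set $C\subseteq\mathcal X$ as follows. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $r\ge0$, the rank of $C$ is at least $r+1$ if, for some $h\in\mathcal H$, both $C\cap\{h=0\}$ and $C\cap\{h=1\}$ have rank at least $r$.

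The rank $R$ of $\mathcal X$ is the Littlestone dimension of the dual class. Containing thresholds is symmetric in points and hypotheses, so $R$ is finite exactly when the Littlestone dimension is. For example, $R\le d$ for affine hyperplanes in dimension $d$. The same holds for equality tests on $d$ categorical features with arbitrarily large alphabets.

## 3 Rank-weighted pooling for collective prediction

Throughout this section, $R<\infty$, $\bar R=R+1$ and $\varepsilon\in(0,1)$.

### 3.1 Local pieces and trust scores

A *literal* is a set $\{h=b\}$ with $h\in\mathcal H$ and $b\in\{0,1\}$. For $-1\le r\le R$, let $\mathcal C_r$ consist of the sets of rank at most $r$ that are intersections of at most $R-r$ literals. We call these sets *cells*. In particular, $\mathcal C_R=\{\mathcal X\}$.

The algorithm uses thresholds $\theta_0,\dots,\theta_R$ and a precision $\eta$.

> **Algorithm 1: Rank-weighted pooling**
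>
> *Training, separately at each agent $k$.*
>
> 1. Set $V=\emptyset$.
> 2. For $r=0,\dots,R$, repeat the following while $\max_{C\in\mathcal C_r}\hat P_k(C\setminus V)\ge\theta_r$. Select a maximizer $C$ by a fixed tie-breaking rule, record $C\setminus V$ as a *piece of level $r$*, and replace $V$ by $V\cup C$.
> 3. For each piece, store its empirical mass rounded up to an integer power of $1+\eta$. Also store its mean label rounded down to a multiple of $\eta$.
>
> *Prediction at $x$.*
>
> 4. Agent $k$ announces the level $\rho_k(x)$, mass $a_k(x)$ and mean label $\hat f_k(x)$ of its piece containing $x$. If there is none, it announces $(\infty,1,0)$.
> 5. With $\rho(x)=\min_k\rho_k(x)$, return
> $$p(x)=\sum_k w_k(x)\hat f_k(x),\qquad w_k(x)=\frac{a_k(x)\mathbf 1\{\rho_k(x)=\rho(x)\}}{\sum_l a_l(x)\mathbf 1\{\rho_l(x)=\rho(x)\}}.$$

For lines in a plane, an agent first extracts heavy points, then heavy lines, and then the remainder. An agent that explains the test point by a line overrules one that sees it as diffuse background.

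### 3.2 Guarantees

When the labels follow a hypothesis exactly, the levels alone identify a reliable agent.

**Proposition 3.1 (Realizable labels).** *Suppose that one $h^*\in\mathcal H$ satisfies $Y=h^*(X)$ under every $P_k$. Let $\eta=\varepsilon/(10^4K\bar R)$, $\theta_r=\eta^{R+1-r}$ and $n\ge\eta^{-7\bar R}$. Predict the majority label in the piece of any agent with the lowest level. This uses $\lceil\log_2(2R+3)\rceil$ bits per agent and has expected error at most $\varepsilon$.*

With arbitrary labels, agents of equal level may disagree, and their masses must be weighed correctly. A cell that barely passes the threshold for one agent may barely miss it for another. We control this by randomizing the thresholds. Set
$$J=\lceil18\bar R/\varepsilon\rceil,\qquad \eta=\frac{\varepsilon}{200\bar R^2K^2},\qquad \theta_*=\eta^{2^{R+1}J}.$$
The shared seed consists of independent uniform $j_0,\dots,j_R\in[J]$, and
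$$\theta_r=\eta^{\,2J(2^{R-r}-1)+j_r}.$$
For every seed, $\theta_R\le\eta$, $\ \theta_{r-1}\le\eta\theta_r^2$ and $\eta\theta_r\ge\theta_*$.

**Theorem 3.2 (Arbitrary distributions).** *With these parameters, each agent sends $O(R+\log(K/\varepsilon))$ bits. Suppose $n\ge\theta_*^{-7}$, a bound of the form $(K\bar R/\varepsilon)^{O(2^R\bar R/\varepsilon)}$. Then the following hold for all $P_1,\dots,P_K$ and all $s\ge1$, with outer expectations over the data and the seed.*

*(i) The weights act as posterior probabilities of the source:*
$$\mathbb E\sup_{g_1,\dots,g_K\in\mathcal G_s}\Big|\mathbb E_X\sum_kw_k(X)g_k(X)-\mathbb E_{\kappa,X}\,g_\kappa(X)\Big|\le s\varepsilon.$$

*(ii) $\mathbb E\,\mathrm{MSE}(p)\le\inf_{g\in\mathcal G_s}\mathrm{MSE}(g)+s\varepsilon$.*

*(iii) For binary labels, $\mathbb E\,\mathrm{err}(\mathbf 1\{p\ge1/2\})\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon$.*

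The distributions need not overlap, and they need not share a conditional law of $Y$ given $X$.

### 3.3 Combining pre-trained models

The weights depend only on unlabeled local data, so they can be attached to existing models.

**Corollary 3.3 (Matching the source oracle).** *In the setting of Theorem 3.2, suppose that all $P_k$ have the same regression function $f^*\in\mathcal G_s$. Let $f_1,\dots,f_K\in\mathcal G_s$ be trained in any way, possibly on the data used for the weights. Then*
$$\mathbb E\,\mathrm{MSE}\Big(\sum_kw_kf_k\Big)\le\frac1K\sum_k\mathbb E\,\mathrm{MSE}_k(f_k)+2s\varepsilon.$$

The right side charges each model only for its error on its own population. No validation data, retraining or queries to other models are used.

## 4 Limits of bounded communication

### 4.1 Finite Littlestone dimension is necessary

**Theorem 4.1.** *Let $\mathcal H$ have infinite Littlestone dimension, and fix any $n$ and $c$.*

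*(i) Let $K=981{,}000$. For every $c$-bit classification protocol, there are distributions with a common deterministic labeling function, not necessarily in $\mathcal H$, on which its expected error is at least $\inf_{h\in\mathcal H}\mathrm{err}(h)+1/200$.*

*(ii) Let $K=2$ and $\delta>0$. For every $c$-bit protocol with outputs in $[0,1]$, there are distributions with a common labeling function in $\mathcal G_2$ on which its expected MSE is at least $1/10$. On these distributions, the constant models $f_1=0$ and $f_2=1$ satisfy $\mathrm{MSE}_k(f_k)\le\delta$.*

Part (ii) shows that Corollary 3.3 also requires finite Littlestone dimension. The obstruction is that agents supported on nested intervals cannot tell whose interval is the inner one.

Part (i) needs more work, because nested intervals with opposite labels also hurt every threshold. We use a few outer agents to mask many inner ones. Among the inner labels we plant a change point, which a threshold can exploit and a protocol cannot.

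Theorem 1.1 now follows. Theorem 3.2(iii) gives $3\Rightarrow2$, the implication $2\Rightarrow1$ is immediate, and Theorem 4.1(i) gives $1\Rightarrow3$.

### 4.2 Comparison with training a shared model

A protocol *trains a shared model* if its transcript does not depend on $X$.

**Proposition 4.2.** *Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$, and let $\mathcal H$ consist of the indicators of lines. Then $R\le2$. However, for $K=2$ and any $n$ and $c$, every $c$-bit protocol that trains a shared model has worst-case error at least $1/2$ over realizable distributions.*

By Proposition 3.1, three bits per agent at test time give arbitrarily small error on the same problem.

## 5 Discussion

Under arbitrary heterogeneity, a bounded exchange about the test point can replace joint training exactly for online learnable classes. Whenever any such protocol succeeds, a weighted average of local predictions does too.

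The characterization is qualitative. Our sample bounds are large, and we make no claim of computational efficiency. The bit bound limits what one query reveals, but it is not a differential privacy guarantee. We leave open whether the sample size in Theorem 3.2 can be made singly exponential in $R$, and whether Theorem 4.1(i) holds with two agents.

## A Proofs for Section 3

**Lemma A.1 (Types).** *For $0\le r\le R$ and nonempty $C\in\mathcal C_r$, there is a map $\tau_C:\mathcal H\to\{0,1\}$ such that $C\cap\{h\ne\tau_C(h)\}\in\mathcal C_{r-1}$ for all $h$, and $\tau_C(h)=b$ whenever $h\equiv b$ on $C$.*

*Proof.* If $h$ is constant on $C$, let $\tau_C(h)$ be that constant. Otherwise, one of the two sides of $h$ in $C$ has rank at most $r-1$, since $C$ has rank at most $r$. Let $\tau_C(h)$ be the value of $h$ on the other side. In both cases, $C\cap\{h\ne\tau_C(h)\}$ has rank at most $r-1$ and uses at most $R-r+1$ literals. ∎

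Fix one such *type* for each pair $(C,r)$.

**Lemma A.2 (Uniform convergence).** *Let $0<\theta_*\le\min\{10^{-4},2^{-R-1},1/K\}$ and $n\ge\theta_*^{-7}$. With probability at least $1-\theta_*$, the following event $\mathcal E$ holds. For all $k$ and all sets $A=C_0\setminus(C_1\cup\dots\cup C_m)$ formed from cells with $m\le1/\theta_*$,*
$$|\hat P_k(A)-P_k(A)|\le\theta_*,\qquad|\mathbb E_{\hat P_k}Y\mathbf 1_A-\mathbb E_{P_k}Y\mathbf 1_A|\le\theta_*.$$

*Proof.* The dual VC dimension is at most $R$. Hence the VC dimension $d$ is at most $2^{R+1}\le1/\theta_*$ (Assouad, 1983). By Sauer's lemma, the sets $A\times(y,\infty)$ with $y\in\mathbb R$ have at most
$$S=(n+1)^{(d+1)R(1/\theta_*+1)+1}\le(n+1)^{5\theta_*^{-3}}$$
traces on $n$ points. By the VC inequality (Devroye et al., 1996, Theorem 12.5), the probability that some agent has a deviation above $\theta_*$ on such a set is at most $8KS e^{-n\theta_*^2/32}\le\theta_*$. Take $y<0$ for the first claim, and integrate over $y\in[0,1]$ for the second. ∎

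For Proposition 3.1, put $\theta_*=\eta^{\bar R}$. Both parameter choices then satisfy Lemma A.2 and $\theta_{r-1}\le\eta\theta_r$. Fix data in $\mathcal E$ and a seed, and let $\Pr$ refer to the test example.

If agent $k$ runs its level-$r$ loop with a threshold $\theta\ge\theta_*$ and ends with covered set $V$, the stopping rule gives
$$P_k(C\setminus V)\le2\theta\quad\text{for all }C\in\mathcal C_r.\tag{1}$$
With $\theta_{-1}=0$, it follows that
$$\Pr(\rho(X)=\infty)\le2\eta,\qquad\Pr(X\in C,\ \rho(X)\ge r)\le2\theta_{r-1}\quad\text{for }C\in\mathcal C_{r-1}.\tag{2}$$
An agent's pieces are disjoint, so at most $K/\theta_r$ cells are selected at level $r$ in total. Lemma A.1 and (2) therefore give, for every $h\in\mathcal H$,
$$\Pr\big(X\text{ is in a cell }C\text{ selected at level }\rho(X)\text{ with }h(X)\ne\tau_C(h)\big)\le\gamma:=2KR\eta.\tag{3}$$

**Proof of Proposition 3.1.** Consider a level-$r$ piece created from $C$. Its empirical mass is at least $\theta_r$. By Lemma A.1 and the stopping rule at level $r-1$, the part where $h^*\ne\tau_C(h^*)$ has empirical mass at most $\theta_{r-1}$. Its majority label is therefore $\tau_C(h^*)$.

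By (2), (3) and Lemma A.2, the expected error is at most $2\eta+\gamma+\theta_*\le\varepsilon$. There are $2(R+1)+1$ possible messages. ∎

**Proof of Theorem 3.2.** There are $R+2$ levels, at most $1+1/\eta$ mean labels, and $O(2^RJ\eta^{-1}\log(1/\eta))$ masses. This gives the message length.

*Step 1: the agents' pieces fit together.* Let $Z_r$ be the union, over ordered pairs $C,C'$ of cells selected at level $r$, of the following sets:

- $C\setminus C'$, if $\tau_C=\tau_{C'}$;
- $C\cap C'$, if $\tau_C\ne\tau_{C'}$.

In the first case, each literal $\{h=b\}$ defining $C'$ has $b=\tau_{C'}(h)=\tau_C(h)$. So $C\setminus C'$ is covered by at most $R$ sets of the form $C\cap\{h\ne\tau_C(h)\}$. In the second case, choose $h$ on which the types differ. Then $C\cap C'$ is covered by $C\cap\{h\ne\tau_C(h)\}$ and $C'\cap\{h\ne\tau_{C'}(h)\}$. All these covering sets belong to $\mathcal C_{r-1}$, so (2) gives
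$$\Pr(X\in Z_r,\ \rho(X)=r)\le(R+2)(K/\theta_r)^2\cdot2\theta_{r-1}\le2(R+2)K^2\eta.\tag{4}$$

A *region* is a nonempty set of the form
$$\Omega=\{x\notin Z_r:\ \rho(x)=r,\ x\text{ is in a selected level-}r\text{ cell of type }\tau\}.$$
A point of $\Omega$ lies in every selected level-$r$ cell of type $\tau$. It lies in no other selected cell of level at most $r$. In particular, regions are disjoint.

Let $A_k(\Omega)$ be the piece created by agent $k$'s first level-$r$ cell of type $\tau$, or $\emptyset$ if it has no such cell. In the first case $\Omega\subseteq A_k(\Omega)$. In the second, $\rho_k>r$ on $\Omega$. Hence $w$ and $p$ are constant on each region.

Call $(k,x)$ *regular* if $\rho_k(x)=\rho(x)<\infty$ and $x\notin Z_{\rho(x)}$. Let $\beta$ be the probability that $(\kappa,X)$ is not regular. Then $X$ misses all regions with probability at most $\beta$.

If $(k,x)$ is regular, then $x\in A_k(\Omega)$ holds exactly when $x\in\Omega$. For fixed $k$, the sets $A_k(\Omega)$ are disjoint, as are the regions. Therefore
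$$\frac1K\sum_k\sum_\Omega P_k\big(A_k(\Omega)\,\triangle\,\Omega\big)\le2\beta.\tag{5}$$

*Step 2: irregular pairs are rare.* Fix $r$ and $j_0,\dots,j_{r-1}$. For $1\le j\le J+1$, let $V_k(j)$ be the set agent $k$ would have covered after level $r$ if $j_r=j$. The threshold only determines when the greedy selection stops, so $V_k(j)\subseteq V_k(j+1)$.

Suppose $j_r=j$ and $\rho(x)=r<\rho_k(x)$. Then $x\notin V_k(j)$, but $x$ lies in one of the at most $K/\theta_r$ selected level-$r$ cells. By (1), each of these cells has $P_k$-mass at most $2\eta\theta_r$ outside $V_k(j+1)$. Thus
$$P_k(\rho=r<\rho_k)\le2K\eta+P_k\big(V_k(j+1)\setminus V_k(j)\big).$$
The last term averages to at most $1/J$ over $j\in[J]$. Adding (2) and (4) and summing over levels gives
$$\mathbb E_{\rm seed}\,\beta\le\bar R/J+8\bar R^2K^2\eta.\tag{6}$$

*Step 3: the reports are accurate on regions.* For a region $\Omega$, let
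$$\mu_k=P_k(\Omega)/K,\qquad\mu'_k=\mathbb E_{P_k}[Y\mathbf 1_\Omega]/K.$$
Let $\nu_k=a_k/K$ and $\nu'_k=a_k\hat f_k/K$, using the values stored for $A_k(\Omega)$. Set both to zero if that set is empty.

A piece of empirical mass $\hat a$ satisfies $\theta_*\le\eta\hat a$. Its stored mass is therefore within $2\eta\hat a$ of its true mass. Likewise, $a_k\hat f_k$ is within $3\eta\hat a$ of the true integral of $Y$ over the piece. With (5), this gives
$$\sum_\Omega\|\mu-\nu\|_1\le2\beta+2\eta,\qquad\sum_\Omega\|\mu'-\nu'\|_1\le2\beta+3\eta.$$

On $\Omega$ we have $w=\nu/\|\nu\|_1$ and $p=\|\nu'\|_1/\|\nu\|_1\le1$. Also $\Pr(\Omega)=\|\mu\|_1$. The triangle inequality yields
$$\|\Pr(\Omega)w-\mu\|_1\le2\|\mu-\nu\|_1,\qquad\big|\Pr(\Omega)p-\|\mu'\|_1\big|\le\|\mu-\nu\|_1+\|\mu'-\nu'\|_1.$$
Put $m_\Omega=\mathbb E[Y\mid X\in\Omega]$, chosen arbitrarily on null regions, and $\Delta=4\beta+5\eta$. Then
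$$\sum_\Omega\|\Pr(\Omega)w-\mu\|_1\le\Delta,\qquad\sum_\Omega\Pr(\Omega)\,|p-m_\Omega|\le\Delta.\tag{7}$$

*Step 4: conclusion.* By (3), a function $G(h_1,\dots,h_s)$ agrees with the constant $G(\tau(h_1),\dots,\tau(h_s))$ on each region of type $\tau$, except on a set of total probability at most $s\gamma$.

For (i), the points outside the regions contribute at most $\beta$. Replacing all $g_k$ by their regional constants changes each of the two expectations by at most $Ks\gamma$. By (7), the remaining difference is at most $\Delta$.

For (ii) and (iii), the conditional risk of our prediction on $\Omega$ exceeds that of the best constant by at most $2|p-m_\Omega|$. The excess over any comparator is therefore at most $\beta+2\Delta+s\gamma$, with $s=1$ in (iii).

All three bounds are at most $s(9\beta+14\bar RK^2\eta)$. Apply (6), and add $\eta$ for the failure of $\mathcal E$. The expectations are at most $s(9\bar R/J+87\bar R^2K^2\eta)\le s\varepsilon$. ∎

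**Proof of Corollary 3.3.** By convexity, $(\sum_kw_kf_k-f^*)^2\le\sum_kw_k(f_k-f^*)^2$. Apply Theorem 3.2(i) to $g_k=(f_k-f^*)^2\in\mathcal G_{2s}$, and add $\mathbb E(Y-f^*(X))^2$ to both sides. ∎

## B Proofs for Section 4

### B.1 Bounded protocols cannot detect order

Let $\mathcal V$ be a partially ordered set of $m$ variables. An assignment $z:\mathcal V\to[T]$ is *admissible* if it is injective and order preserving. A *$c$-bit function* on admissible assignments has the form
$$F(z)=\mathbb E_\omega\sum_{\pi\in\{0,1\}^c}o(\pi,\omega)\prod_kg_k(\pi,\omega,z|_{I_k}).$$
Here $|o|,|g_k|\le1$, each $I_k$ is a chain in $\mathcal V$, and the law of $\omega$ does not depend on $z$.

The expected output of a $c$-bit protocol has this form when $\omega$ includes $X$ and the seed, and agent $k$'s distribution is determined by $\omega$ and $z|_{I_k}$. Indeed, take $g_k$ to be the conditional probability that agent $k$'s sample is consistent with all of its bits in the transcript $\pi$.

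**Lemma B.1.** *For all $m,c,N$ and $\xi>0$, there is $T$ with the following property. Given at most $N$ $c$-bit functions of $m$ variables, each with its own partial order, there is an $m$-element set $W\subseteq[T]$ such that each function varies by at most $\xi$ over its admissible assignments with image $W$.*

*Proof.* Put $\xi'=\xi/(3m^2)$, and choose $\ell$ with $4\cdot2^c/\sqrt\ell\le\xi'$. Partition $[-2^c,2^c]$ into finitely many intervals of length at most $\xi'$.

An $m$-subset of $[T]$ and a linear extension of the partial order determine an assignment. Color each $m$-subset by recording, for every function and every linear extension, the interval containing the value. For large $T$, Ramsey's theorem gives a set $W'$ of size $m+2^\ell$ whose $m$-subsets all have the same color.

Fix $F$ and two linear extensions that differ by swapping adjacent variables $v,v'$. These variables are incomparable, so no factor depends on both. Place the other variables in $W'$, leaving a gap with elements $z_1<\dots<z_{2^\ell}$ for $v$ and $v'$. Grouping factors gives
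$$F(v=z_i,\ v'=z_j)=\langle\Phi_i,\Psi_j\rangle\qquad(i\ne j),$$
for vectors in $L^2(\omega;\mathbb R^{2^c})$ of norm at most $2^{c/2}$. These values lie in one interval of the partition when $i<j$, and in one interval when $i>j$.

For a dyadic interval $I\subseteq[2^\ell]$ with halves $I^-$ and $I^+$, write the averages as $\Phi_{I^\pm}=\Phi_I\pm\phi_I$ and $\Psi_{I^\pm}=\Psi_I\pm\psi_I$. Choose $I$ uniformly at a uniformly random one of the $\ell$ levels. Orthogonality of martingale increments gives $\mathbb E\|\phi_I\|^2\le2^c/\ell$, and the same for $\psi_I$. Hence some $I$ satisfies
$$|\langle\Phi_{I^-},\Psi_{I^+}\rangle-\langle\Phi_{I^+},\Psi_{I^-}\rangle|=2|\langle\Phi_I,\psi_I\rangle-\langle\phi_I,\Psi_I\rangle|\le4\cdot2^c/\sqrt\ell\le\xi'.$$
The two inner products on the left are averages of values with $i<j$ and with $i>j$, respectively. So the swap changes $F$ by at most $3\xi'$ on every $m$-subset of $W'$.

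Any two linear extensions are joined, through linear extensions, by at most $m^2$ adjacent swaps. Thus any $m$-subset $W$ of $W'$ works. ∎

### B.2 Proof of Theorem 4.1

We take $\xi=10^{-3}$, then $T$ from Lemma B.1, and then a large integer $q$. Note that $T$ does not depend on $q$.

Since $\mathcal H$ contains $q^T$ thresholds, we can identify a subset of $\mathcal X$ with $\mathbb Z_q^T$, ordered lexicographically, so that $\mathcal H$ realizes every nonempty upper set. For a string $x$, let $U(x,u)$ be the uniform distribution on strings sharing its first $u$ symbols. Its support is an interval.

We first give each agent a constant label, and pass to a common labeling function at the end.

**Part (ii).** Draw a uniform string $\sigma$. Agent $k$ has label $k-1$ and input distribution $U(\sigma,u_k)$, where $(u_1,u_2)$ is a random ordering of a two-element set $W$.

With probability $1/2$, the source is the agent with the larger $u_k$. Conditionally on this, $X$ is uniform and the distributions are $U(X,u_1)$ and $U(X,u_2)$. The expected output is then a $c$-bit function of two incomparable variables. Choose $W$ by Lemma B.1, so that its two values $F,F'$ differ by at most $\xi$. By Jensen's inequality, the expected MSE is at least
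$$\tfrac14\big(F^2+(1-F')^2\big)\ge(1-\xi)^2/8>0.12.$$

**Part (i).** Use labels $\pm1$, and set
$$B=10^4,\quad L=32B,\quad M=3L+2B,\quad D=1000,\quad K=M+D.$$

*Step 1: the instance.* Assign the agents uniformly at random to $D$ *decoy* roles and $M$ *item* roles. List a set $W$ of size $D+2M$, to be chosen below, as
$$d_1<\dots<d_D<t_1<\dots<t_M<u_1<\dots<u_M.$$
Draw independent uniform strings $\sigma,\omega^1,\dots,\omega^M$. Decoy $i$ has distribution $U(\sigma,d_i)$. Item $i$ has distribution
$$U\big((\sigma_{<t_i},\ \sigma_{t_i}-1,\ \omega^i_{>t_i}),\ u_i\big).$$
The item supports are disjoint and lie inside every decoy support. They appear in the order $1,\dots,M$ unless some $\sigma_{t_i}=0$, which has probability at most $M/q$.

The labels are drawn independently of all this. The number of positive decoys is uniform on $\{0,\dots,D\}$. Independently, draw $\lambda$ uniformly from $\{L+B+1,\dots,2L+B\}$. Item $i$ has label $y_i=-1$ if $\lambda-B<i\le\lambda$, and $y_i=+1$ if $\lambda<i\le\lambda+B$. All other item labels are independent fair signs.

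Define the *gain* of a prediction $\hat Y$ as $K\,\mathbb E[Y\hat Y]$, averaged also over the instance. Its error is $\frac12-\text{gain}/(2K)$. For large $q$, the threshold at the first point of item $\lambda+1$ has gain at least
$$2B-D-2M^2/q\ge18{,}900.\tag{8}$$

*Step 2: the protocol sees only three counts.* Suppose the source is item $j$. Call the items before $j$ *left* and those after $j$ *right*. Call item $j$ and the decoys *middle*. A *scene* specifies the label of each agent and which of these three groups it belongs to. There are at most $6^K$ scenes.

Given the roles and the source, $X$ is uniform. Writing $t=t_j$, we have $\sigma=(X_{<t},X_t+1,\omega^0_{>t})$ for an independent uniform string $\omega^0$. Index the depths and auxiliary strings by agents, and write $u_k$ also for a decoy's depth. Then agent $k$ has distribution

- $U(X,u_k)$, if it is middle;
- $U((X_{<t_k},X_{t_k}-1,\omega^k_{>t_k}),u_k)$, if it is left;
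- $U((\sigma_{<t_k},\sigma_{t_k}-1,\omega^k_{>t_k}),u_k)$, if it is right.

The strings $\omega^k$ appearing here are independent of $X$ and $\omega^0$.

These formulas involve $D+2M$ depth variables. Order them by $t_k\prec u_k$ for left agents and $t\prec t_k\prec u_k$ for right agents. The formulas make sense for every admissible assignment, and each agent depends on a chain. So each scene defines a $c$-bit function, namely the expected output. Every role assignment compatible with the scene gives an admissible assignment with image $W$.

Choose $W$ by Lemma B.1. Up to $\xi$, the expected output then depends only on the scene.

Let $N^-,N^+,N^0$ be the numbers of positive left, right and middle agents. Given $j$ and the labels of the roles, the scene is uniform among those with these group sizes and counts. The expected output is therefore within $\xi$ of a function $Q_j(N^-,N^+,N^0)\in[-1,1]$.

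The count $N^0$ is the number of positive decoys plus $\mathbf 1\{y_j=1\}$. Shifting a uniform variable on $\{0,\dots,D\}$ by one changes its law by $2/(D+1)$ in $\ell_1$. Averaging over the decoys thus gives functions $\bar Q_j\in[-1,1]$ with
$$\text{gain}\le D+M\xi+\frac{2M}{D+1}+\sum_{j=1}^M\mathbb E\big[y_j\bar Q_j(N^-,N^+)\big].\tag{9}$$
The term $D$ accounts for test points drawn from decoys.

*Step 3: the counts reveal little.* Condition on $\lambda$. If $y_j$ is a fair sign, it is independent of $(N^-,N^+)$ and contributes zero to (9).

For $1\le i\le B$, define a reference law for $(N^-,N^+)$ at position $j$. Force $i-1$ left labels to be negative and $i-1$ right labels to be positive, and let all other labels be fair. Let $G(j,i)\in[-1,1]$ be the mean of $\bar Q_j$ under this law. The actual forced labels are as follows.

| Position $j$ | $y_j$ | Forced on the left | Forced on the right |
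|---|---|---|---|
| $\lambda-B+i$ | $-1$ | $i-1$ negative | $B-i$ negative, $B$ positive |
| $\lambda+B+1-i$ | $+1$ | $B$ negative, $B-i$ positive | $i-1$ positive |

In both cases we reach the reference law by replacing $B-i$ opposite pairs and one further forced label with fair signs. Each side always contains at least $L$ other fair signs.

Let $b_L$ be the $\mathrm{Bin}(L,1/2)$ mass function and $\nabla$ the difference operator. Unimodality gives $\|\nabla b_L\|_1=2\max b_L\le2/\sqrt L$. By convolution,
$$\|\nabla^2b_L\|_1\le\|\nabla b_{L/2}\|_1^2\le8/L.$$
Replacing one label changes the law by at most $\frac12\|\nabla b_L\|_1$ in $\ell_1$. Replacing a pair changes it by at most $\frac14\|\nabla^2b_L\|_1$. Each actual law is therefore within $2B/L+1/\sqrt L$ of its reference law.

Hence the sum in (9) is at most
$$\sum_{i=1}^B\mathbb E_\lambda\big[G(\lambda+B+1-i,\,i)-G(\lambda-B+i,\,i)\big]+2B\Big(\frac{2B}L+\frac1{\sqrt L}\Big).$$
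The two positions in each bracket are uniform on intervals of length $L$, shifted by at most $2B$. Each expectation is thus at most $4B/L$. We conclude that
$$\text{gain}\le D+M\xi+\frac{2M}{D+1}+\frac{8B^2}L+\frac{2B}{\sqrt L}<6{,}500.$$
By (8), the average excess error is at least $12{,}400/(2K)>0.006$.

**A common labeling function.** In both constructions, any two supports are disjoint or strictly nested. Label each point by the agent with the smallest support containing it. Under each $P_k$, this changes the label with probability at most $K/q$.

Coupling the training and test examples shows that the protocol's risk changes by at most $(Kn+1)K/q$. A comparator's risk changes by at most $K/q$. For large $q$, the average bounds remain above $1/200$ in (i) and $1/10$ in (ii), so some instance attains them.

In (ii), the labeling is the indicator of an interval or of its complement, so it extends to a member of $\mathcal G_2$. Each constant model has error at most $2/q\le\delta$ on its own distribution. ∎

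### B.3 Proof of Proposition 4.2

Two distinct lines share at most one point. Hence every subset of a line has rank at most $1$, and $R\le2$.

Draw a uniform line $\ell\subset\mathbb F_q^2$ and label points by its indicator. Let agent 1 be uniform on $\ell$, and agent 2 uniform on the plane. For a classifier $g$, let $g(\ell)$ and $\bar g$ be its means on the line and on the plane. Then
$$\mathrm{err}(g)\ge\tfrac12\big(1-g(\ell)+\bar g-1/q\big).$$
Two distinct random points of a random line form a uniform pair of distinct points of the plane. It follows that $g(\ell)$ has mean $\bar g$ and variance $\bar g(1-\bar g)/(q+1)\le1/(4q)$.

For a fixed seed, the protocol outputs one of at most $2^c$ classifiers. Over these classifiers, $\mathbb E_\ell\max_g(g(\ell)-\bar g)\le\frac12\sqrt{2^c/q}$. The expected error is therefore at least
$$\frac12-\frac1{2q}-\frac14\sqrt{2^c/q},$$
which tends to $1/2$ as $q\to\infty$. ∎
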